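\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fb}{\overline{F}}

\begin{document}
\title{\bf\Large Coordinatewise independence and the lower tail of the maximum of a random field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract:} The spatial extremal index theory of Ferreira, Pereira and Martins assumes coordinatewise mixing and a bounded expected number of exceedances. We determine how far the second assumption can be relaxed when the first holds exactly, that is, when the variables on opposite sides of any $m$ consecutive rows or columns are independent. Let each of $f$ sites in the plane exceed a level with probability at most $p$, with $p$ small. We show that the local formula for the extremal index gives the logarithm of the probability of no exceedance with error $O(fp^2)$, provided that any $m$ consecutive rows contain at most $\beta/p$ sites, for a fixed $\beta<\log 2$. The constant $\log 2$ is best possible: at this value the probability can be zero, for a non-stationary field with pairwise independent variables. Stationarity does not change the order of the threshold. We construct a stationary field with $m=1$ and unit Fr\'echet margins, and a constant $\kappa>0$, such that the maximum over any large $n\times n$ square has exactly the law of the independent case above $5\kappa n$, yet almost surely exceeds $\kappa n$. In particular, the Lov\'asz local lemma has no analogue under coordinatewise independence.

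{\bf Key Words:} Random field, coordinatewise mixing, spatial extremal index, lower tail, Lov\'asz local lemma
\end{quote}

\section{Introduction}

The probability that no station of a large network records a value above a given level is a basic measure of spatial risk. Limit theorems for maxima describe it when the level is so high that only a few exceedances are expected. When many are expected the probability is small, and an approximation with additive error $o(1)$ says nothing about it. One would still like the extremal index to give its exponential order, as it does for max-stable fields.

Long range dependence in the plane is often restricted one coordinate at a time, following Leadbetter and Rootz\'en (\cite{LR}) and Pereira and Ferreira (\cite{PF}). Ferreira, Pereira and Martins (\cite{FPM}) carried this approach to non-stationary fields on finite sets $A_n\subset\R^2$. Write $f(n)=\sharp A_n$, let $f_1(n)$ and $f_2(n)$ be the sizes of the two projections of $A_n$, and let $F$ be the common marginal distribution, with $\Fb=1-F$. Put $M(B)=\bigvee_{x\in B}Z(x)$ and $M(\emptyset)=-\infty$. Their Proposition 3.1 rests on the approximation
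\begin{equation}\label{formula}
P(M(A_n)\le u_n)\approx\exp\Big(-\sum_{x\in A_n}P\big(Z(x)>u_n\ge M(V(x))\big)\Big),
\end{equation}
where $V(x)$ is a one-sided neighborhood of $x$. Besides a local condition, they assume a coordinatewise mixing condition $D(u_n,k_n,l_n)$, which includes $f_i(n)/f(n)\to0$, and that $f(n)\Fb(u_n)$ is bounded. Formulas of this kind were later proved for stationary fields by Jakubowski and Soja-Kukie{\l}a (\cite{JS}), Soja-Kukie{\l}a (\cite{SK}) and R{\o}nn-Nielsen and Stehr (\cite{RS}), again with additive error $o(1)$.

Here we ask how far into the lower tail (\ref{formula}) remains correct on the logarithmic scale. To isolate the role of the coordinatewise structure, we set the mixing coefficient to zero. The \emph{rows} and \emph{columns} of a set are its non-empty intersections with horizontal and vertical lines.

\begin{definition}
Let $A$ be a finite subset of $\R^2$, or $A=\Z^2$, and let $m\ge1$. The field $\{Z(x):x\in A\}$ is coordinatewise $m$-dependent if, whenever $m$ consecutive rows or $m$ consecutive columns of $A$ are removed, the variables on one side are jointly independent of those on the other.
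\end{definition}

This property passes to finite subsets, and it makes the coefficient $\alpha(l,u)$ of \cite{FPM} vanish for all $l\ge m$ and all $u$. It is weaker than ordinary $m$-dependence on $\Z^2$, which asks for the independence of \emph{any} two sets at distance greater than $m$. Under ordinary $m$-dependence, the lower tail is controlled by the local lemma of Erd\H{o}s and Lov\'asz (\cite{EL}) and its refinements (\cite{Sh}, \cite{SS}). Once $\Fb(u)$ is below a constant depending on $m$, every finite set is free of exceedances with positive probability. The exceedances are even dominated by an independent field of small density (Liggett, Schonmann and Stacey \cite{LSS}).

Coordinatewise dependence turns out to behave differently. In Section 2 we prove that, for small $\Fb(u)$, the logarithmic error in (\ref{formula}) is $O(f\Fb^2(u))$ as long as the expected number of exceedances in any $m$ consecutive rows stays below a constant smaller than $\log2$. The total expected number can be arbitrarily large. The same bound holds on every finite set when $f\Fb^2(u)$ is small, so under coordinatewise $m$-dependence the condition $f_i(n)/f(n)\to0$ can be dropped. In Section 3 we show, with non-stationary fields, that at $\log2$ the left side of (\ref{formula}) can vanish. In Section 4 we construct a stationary field for which it vanishes on all large squares, at levels of the optimal order. Section 5 lists what remains open, and the proofs are in the appendices.

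The closest estimates we know are those for $1$-dependent sequences of events, due to Shearer (\cite{Sh}) and Haiman (\cite{Ha}). Haiman and Preda (\cite{HP}) applied the latter in each coordinate in turn, to approximate scan statistics. Applied to the rows, Shearer's theorem gives a positive probability of no exceedance when $m=1$ and each row expects at most $1/4$ exceedances. It does not identify the exponent. The constant $1/4$ is optimal for general sequences of events, and the gain to $\log2$ uses the independence across columns.

\section{Local approximation of the lower tail}

Let $A\subset\R^2$ be finite, with $f=\sharp A$, and fix $m\ge1$. Two distinct sites are \emph{neighbors} if fewer than $m$ rows and fewer than $m$ columns of $A$ lie strictly between them. Let $V(x)$ be the set of neighbors of $x$ that follow $x$ in the lexicographic order, and put
$$
\Lambda(A,u)=\sum_{x\in A}P\big(Z(x)>u\ge M(V(x))\big).
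$$

\begin{definition}
Take the largest number of sites in at most $m$ consecutive rows of $A$, and the corresponding number for columns. The width $w_m(A)$ is the smaller of the two.
\end{definition}

Note that $w_m(A_n)\le m\,(f_1(n)\wedge f_2(n))$. The next result needs neither stationarity nor identical margins.

\begin{prop}\label{main}
Let $m\ge1$ and $0<\beta<\log2$. There are $C,\delta>0$, depending only on $m$, and $p_0=p_0(m,\beta)>0$ with the following property. Let $Z$ be coordinatewise $m$-dependent on a finite set $A\subset\R^2$, and suppose that $P(Z(x)>u)\le p$ for all $x\in A$, where $0<p\le p_0$. Then
\begin{equation}\label{upper}
P(M(A)\le u)\le\exp\big(-\Lambda(A,u)+Cfp^2\big).
\end{equation}
If, in addition, $w_m(A)\,p\le\beta$ or $fp^2\le\delta$, then
\begin{equation}\label{lower}
P(M(A)\le u)\ge\exp\big(-\Lambda(A,u)-Cfp^2\big).
\end{equation}
\end{prop}

The order $fp^2$ cannot be reduced. For independent variables with $P(Z(x)>u)=p$ we have $\Lambda(A,u)\le fp$ and $\log P(M(A)\le u)\le-fp-fp^2/2$.

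Taking $p=\Fb(u_n)$ expresses the result through the tail dependence coefficients $\lambda_n(V(x),x)=P(M(V(x))>u_n\mid Z(x)>u_n)$ used in \cite{FPM}.

\begin{cor}\label{cor}
Let $Z$ have common distribution $F$ and be coordinatewise $m$-dependent on each of the finite sets $A_n$, with $m$ fixed, and let $0<\Fb(u_n)\to0$. If
$$
\limsup_{n\to+\infty}w_m(A_n)\Fb(u_n)<\log2\qquad\text{or}\qquad f(n)\Fb^2(u_n)\to0,
$$
then
$$
-\frac{\log P(M(A_n)\le u_n)}{f(n)\Fb(u_n)}=1-\frac1{f(n)}\sum_{x\in A_n}\lambda_n(V(x),x)+O(\Fb(u_n)).
$$
If $f(n)\Fb(u_n)$ is bounded, then $P(M(A_n)\le u_n)=\exp(-\Lambda(A_n,u_n))+O(1/f(n))$, whatever the shape of $A_n$.
\end{cor}

\begin{ex}
Let $m=1$. On the $n\times n$ square, Corollary \ref{cor} allows up to $\beta n$ expected exceedances, for any $\beta<\log2$. If no two sites of $A_n$ share a coordinate, then $f_i(n)=f(n)$ and the results of \cite{FPM} do not apply. Here $w_1(A_n)=1$, so the corollary covers all levels with $0<\Fb(u_n)\to0$.
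\end{ex}

\section{Sharpness of the constant}

Conditioning on a parity is a classical way of hiding dependence from small sets of variables (see, for instance, \cite{BP}). We use one parity that involves every row and every column. It forces an exceedance, and it disappears as soon as one line is removed.

\begin{lem}\label{block}
Let $B\subset\Z^2$ be a rectangle with $a\ge2$ columns and $b\ge2$ rows. Let $H$ be a distribution function with $H(u)\le2^{-1/a-1/b}$, and let $\eta\in[0,1]$. There are variables $Y(x)$, $x\in B$, such that
\begin{enumerate}
\item[(i)] for every row or column $L$ of $B$, the variables $Y(x)$, $x\in B\setminus L$, are independent with distribution $H$;
\item[(ii)] $P\big(\bigvee_{x\in B}Y(x)\le u\big)=\eta\,H^{ab}(u)$.
\end{enumerate}
\end{lem}

Take $\eta=0$, $b=3a^2$ and $p=1-H(u)=1-2^{-1/a-1/b}$. Since $1/3<(\log2)/2$, we have $(1/a+1/b)\log2<-\log(1-a^{-1}\log2)$, that is, $w_1(B)p<\log2$. Letting $a\to+\infty$ shows that Proposition \ref{main} is false for $\beta=\log2$. The failure can be realized by a single field, with any prescribed severity.

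\begin{prop}\label{sharp}
Let $\{\eta_n\}_{n\ge1}$ be any sequence in $[0,1]$. There are a coordinatewise $1$-dependent field on $\Z^2$, with pairwise independent unit Fr\'echet variables, increasing rectangles $A_n$ with $f_i(n)/f(n)\to0$, and levels $u_n\to+\infty$ such that
$$
w_1(A_n)\Fb(u_n)\to\log2\qquad\text{and}\qquad P(M(A_n)\le u_n)=\eta_nF^{f(n)}(u_n).
$$
The spatial extremal index is $\theta_A=1$, and $\Lambda(A_n,u_n)\sim f(n)\Fb(u_n)$. The sets $A_n$ can be taken to be squares if $\log2$ is replaced by $2\log2$.
\end{prop}

Thus the left side of the formula in Corollary \ref{cor} can tend to any value in $[1,+\infty]$ while the right side tends to $1$. Smaller values are excluded by (\ref{upper}). The version for squares shows that the condition $fp^2\le\delta$ is sharp apart from the value of $\delta$.

\begin{rem}
The constant $\log2$ is optimal for every $m$. Take the $a\times b$ rectangle of Lemma \ref{block}, with $\eta=0$, and insert between consecutive rows $m-1$ new rows. Each new row consists of one site in the first column and carries an independent variable with distribution $H$. The field is coordinatewise $m$-dependent, the width is at most $a+m-1$, and an exceedance is still certain.
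\end{rem}

\section{A stationary random field with a truncated lower tail}

The field of Proposition \ref{sharp} is adapted to a sparse sequence of rectangles. For a stationary example, the blocks of Lemma \ref{block} must appear everywhere and at every scale. A randomly shifted grid of blocks will not do, since the shift creates dependence across lines. The blocks must be placed by a process whose range of dependence does not exceed their size.

Distances on $\Z^2$ are taken in the maximum norm. A field or random set is $\rho$-dependent if its restrictions to any two sets at distance greater than $\rho$ are independent. For each fixed spacing, finitely dependent nets are known to exist (\cite{Ho}, \cite{CT}), as a consequence of the coloring of Holroyd and Liggett (\cite{HL}). We need the range to be proportional to the spacing, and we include a proof of this version.

\begin{lem}\label{net}
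There is an integer $d\ge20$ such that, for every $r=2^j$ with $j\ge0$, there is a stationary $dr$-dependent random set $N_j\subset\Z^2$ with the following properties. Distinct points of $N_j$ are at distance at least $r$, and every site is at distance less than $2r$ from $N_j$.
\end{lem}

\begin{prop}\label{stat}
There are constants $\kappa>0$ and $n_0$, and a stationary, mixing, coordinatewise $1$-dependent field $Z$ on $\Z^2$ with pairwise independent unit Fr\'echet variables, such that:
\begin{enumerate}
\item[(i)] if $B$ meets at most $n$ rows or at most $n$ columns, and $u\ge5\kappa n$, then the variables $Z(x)\vee u$, $x\in B$, are independent;
\item[(ii)] almost surely, every square of side $n\ge n_0$ contains a site $x$ with $Z(x)>\kappa n$.
\end{enumerate}
In particular, for $A_n=\{1,\dots,n\}^2$ and $n\ge n_0$,
$$
P(M(A_n)\le u)=\begin{cases}\exp(-n^2/u),&u\ge5\kappa n,\\ 0,&u\le\kappa n.\end{cases}
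$$
\end{prop}

Mixing is meant in the sense of ergodic theory. The maximum is typically of order $n^2$, so no limit theorem at the usual levels distinguishes it from the maximum of independent variables. The order $n$ in (ii) is optimal. Indeed, by Proposition \ref{main}, every coordinatewise $1$-dependent field with unit Fr\'echet margins satisfies $P(M(A_n)\le cn)>0$ for large $n$ when $c>1/\log2$.

Applying (ii) to the set $\{x:Z(x)>1/p\}$ gives the following.

\begin{cor}
There is a constant $c$ such that, for every $p\in(0,1)$, some stationary coordinatewise $1$-dependent random subset of $\Z^2$ has density at most $p$ and almost surely meets every square of side at least $c/p$.
\end{cor}

Such a set is not stochastically dominated by any independent random set of density less than one, because the latter misses a given square with positive probability. Hence neither the local lemma nor the domination theorem of \cite{LSS} extends to coordinatewise dependence, however small the density.

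\section{Conclusion}

For coordinatewise $m$-dependent fields and small exceedance probabilities, the local formula of \cite{FPM} gives the exponential order of the lower tail as long as the expected number of exceedances in $m$ consecutive rows stays bounded away from $\log2$ from below. At $\log2$ it can fail completely. Since the counterexamples have mixing coefficient zero, no assumption on the rate of coordinatewise mixing can extend this range.

Two constants are left open. For squares and $m=1$, the critical expected number of exceedances per row lies in $[\log2,\,2\log2]$. For stationary fields it is at least $\log2$ and finite, but our upper bound $1/\kappa$ is very large. Our positive results use exact independence, and we have not treated non-zero mixing coefficients.

\appendix

\section*{Appendix A: Proofs for Section 2}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{lem}{0}

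Fix $A$, $u$ and $p$ as in Proposition \ref{main}. Constants in $O(\cdot)$ depend only on $m$, and $p$ is always assumed small in terms of $m$ and $\beta$.

Group the rows of $A$ into consecutive groups of $m$, the last possibly smaller, and do the same with the columns. The horizontal and vertical \emph{bands} of a set $B\subset A$ are its non-empty intersections with these groups. We use three facts:
\begin{itemize}
\item after a band of $B$ is removed, the variables of $B$ on its two sides are independent;
\item a horizontal and a vertical band share at most $m^2$ sites;
\item neighbors in $B$ lie in the same band or in consecutive bands, in both directions.
\end{itemize}

A \emph{clique} is a non-empty set of pairwise neighboring sites. For $B\subset A$ put $Q(B)=P(M(B)\le u)$ and
$$
\Gamma(B)=\sum_{T\subset B,\ T\text{ a clique}}(-1)^{\sharp T-1}P\Big(\bigwedge_{x\in T}Z(x)>u\Big),\qquad \Delta(B)=\log Q(B)+\Gamma(B).
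$$
Any bound on $|\Delta(B)|$ includes the assertion that $Q(B)>0$.

A non-empty set that is not a clique contains two independent variables, so all its sites exceed $u$ with probability at most $p^2$. If $x\notin B$ and $B_x$ is the set of neighbors of $x$ in $B$, inclusion--exclusion therefore gives
$$
\Gamma(B\cup\{x\})-\Gamma(B)=P\big(Z(x)>u\ge M(B_x)\big)+O(p^2).
$$
Adding sites one at a time, in decreasing lexicographic order, we get
\begin{align}
\Gamma(A)&=\Lambda(A,u)+O(fp^2),\label{GL}\\
\Gamma(B')-\Gamma(B)&\le\big(p+O(p^2)\big)\,\sharp(B'\setminus B)\qquad\text{for }B\subset B'.\label{inc}
\end{align}
If $\sharp B\le1024m^2$, then inclusion--exclusion also gives $1-Q(B)=\Gamma(B)+O(p^2)$. Since $1-Q(B)=O(p)$, it follows that
\begin{equation}\label{small}
\Delta(B)=O(p^2)\qquad\text{when }\sharp B\le1024m^2.
\end{equation}

We extend (\ref{small}) to large sets by means of two lemmas. The first is a one-dimensional form of the standard induction for polymer partition functions (compare \cite{SS} and \cite{Ha}). Intervals are intervals of integers, and empty products equal $1$.

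\begin{lem}\label{oned}
Let $\xi_1,\dots,\xi_t$ be bounded variables such that $(\xi_i)_{i<s}$ and $(\xi_i)_{i>s}$ are independent for every $s$. Suppose that $|E\prod_{i\in I}\xi_i|\le\omega_{\sharp I}$ for every non-empty interval $I$, and that for some $\gamma,\sigma\in(0,1]$,
\begin{equation}\label{KP}
\sum_{j\ge1}j\,\omega_j\,(e^\gamma/\sigma)^j\le\gamma/2.
\end{equation}
Then $\Xi(I)=E\prod_{i\in I}(1+\xi_i)$ is positive for every interval $I$. Moreover, the numbers $\ell_a(n)=\log\big(\Xi([a,n])/\Xi([a,n-1])\big)$ satisfy
$$
|\ell_a(n)-\ell_b(n)|\le\sigma^{n-b+1},\qquad 1\le a\le b\le n\le t.
$$
\end{lem}

\begin{proof}
Put $\ell_a(n)=0$ for $n<a$, and $W(s,n)=E\prod_{i=s}^n\xi_i$. Expand the product defining $\Xi([a,n])$, and sort the terms containing $\xi_n$ by their maximal run $[s,n]$ of consecutive indices. This gives
$$
\Xi([a,n])=\Xi([a,n-1])+\sum_{s=a}^nW(s,n)\,\Xi([a,s-2]).
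$$
Hence, as long as the earlier values of $\Xi$ are positive,
\begin{equation}\label{rec}
\frac{\Xi([a,n])}{\Xi([a,n-1])}=1+\sum_{s=a}^nW(s,n)\exp\Big(-\sum_{i=s-1}^{n-1}\ell_a(i)\Big).
\end{equation}
Write $j=n-s+1$. If $|\ell_a(i)|\le\gamma$ for $i<n$, then the term of index $s$ has modulus at most $\omega_je^{\gamma j}$. So the right side is within $\gamma/2$ of $1$. The logarithm is $2$-Lipschitz on $[1/2,3/2]$, and induction gives positivity and $|\ell_a(n)|\le\gamma$.

The second claim now holds trivially for $n<b$, and we prove it for $n\ge b$ by induction. Compare (\ref{rec}) for $a$ and for $b$. For $s\ge b$, the terms of index $s$ differ by at most $\omega_je^{\gamma j}j\sigma^{s-b}$. A term with $s<b$ occurs only for $a$, and it obeys the same bound because $\sigma^{s-b}\ge1$. Since $s-b=n-b+1-j$, (\ref{KP}) shows that the two right sides differ by at most $\sigma^{n-b+1}/2$. Taking logarithms completes the induction.
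\end{proof}

Let $B\subset A$, and select bands $R_1,\dots,R_t$ of $B$, $t\ge1$, in one direction and in their natural order. Let $U_0,\dots,U_t$ be the possibly empty parts of $B$ before, between and after them. For a non-empty interval $I=[a,b]\subset[1,t]$ put
$$
U_I=U_{a-1}\cup\dots\cup U_b,\qquad S_I=U_I\cup R_a\cup\dots\cup R_b,
$$
and let $S_\emptyset=\emptyset$. The $U_i$ carry mutually independent families of variables. Suppose that $Q(U_i)>0$ for all $i$. Let $P^*$ be the probability conditioned on $M(\bigcup_iU_i)\le u$, and let $G_i=\{M(R_i)\le u\}$.

The conditioning event is the intersection of an event on each side of $R_s$. So $(G_i)_{i<s}$ and $(G_i)_{i>s}$ remain independent under $P^*$. Removing $R_{a-1}$ and $R_{b+1}$, when they exist, also shows that
\begin{equation}\label{cond}
P^*\Big(\bigcap_{i\in J}G_i\Big)=\frac{Q\big(U_I\cup\bigcup_{i\in J}R_i\big)}{Q(U_I)},\qquad J\subset I.
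\end{equation}

\begin{lem}\label{glue}
Suppose that, for some constants $c_i>0$, the variables $\xi_i=c_i^{-1}\mathbf 1_{G_i}-1$ satisfy the assumptions of Lemma \ref{oned} under $P^*$. Let $K\ge1$ be an integer with $\sigma^K\le p^2$. If $|\Delta(S_I)|\le C'p^2\,\sharp S_I$ for all intervals with $\sharp I\le2K$, then $|\Delta(B)|\le(5C'+1)p^2\,\sharp B$.
\end{lem}

\begin{proof}
By (\ref{cond}), for $I=[a,b]$,
\begin{equation}\label{fact}
Q(S_I)=\Xi(I)\prod_{i=a}^bc_i\prod_{i=a-1}^bQ(U_i)>0.
\end{equation}
Split $[1,t]$ into consecutive intervals $J_1,J_2,\dots$ of length $K$, the last possibly shorter, and put $J_0=\emptyset$. For a set function $\Phi$ write
$$
\Phi^\circ=\sum_{k\ge1}\big(\Phi(S_{J_{k-1}\cup J_k})-\Phi(S_{J_{k-1}})\big).
$$
From (\ref{fact}) and Lemma \ref{oned},
$$
|\log Q(B)-(\log Q)^\circ|=\Big|\sum_{k\ge2}\sum_{n\in J_k}\big(\ell_1(n)-\ell_{\min J_{k-1}}(n)\big)\Big|\le t\sigma^K\le p^2\,\sharp B.
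$$
The sets $S_{J_k}\setminus S_{J_{k-1}}$ partition $B$ into consecutive non-empty unions of bands. A clique meets one of them or two consecutive ones. It is counted in $\Gamma^\circ$ exactly once, in the term corresponding to the last one it meets. Thus $\Gamma^\circ=\Gamma(B)$.

Finally, each site belongs to at most two of the sets $S_{J_k}$ and at most three of the sets $S_{J_{k-1}\cup J_k}$. So $|\Delta^\circ|\le5C'p^2\,\sharp B$, and the result follows.
\end{proof}

\subsection*{Proof of Proposition \ref{main}}

Steps 1 to 3 concern an arbitrary non-empty set $B\subset A$.

\medskip\noindent
{\bf Step 1.} \emph{If all bands of $B$ in one direction have at most $p^{-1/2}$ sites, then $|\Delta(B)|\le C_1p^2\,\sharp B$, with $C_1=C_1(m)$.}

Select all these bands, so that every $U_i$ is empty, and take $c_i=1$. Then $-\xi_i$ is the indicator of an event of probability at most $p^{1/2}$. Alternate indices give independent variables, so we may take $\omega_j=p^{j/4}$. Condition (\ref{KP}) holds with $\gamma=1$ and $\sigma=p^{1/8}$. Lemma \ref{glue}, with $K=16$, reduces the claim to sets with at most $32$ bands in this direction.

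The bands of such a set in the other direction have at most $32m^2\le p^{-1/2}$ sites. The same argument then reduces the claim to sets with at most $32$ bands in each direction. These are covered by (\ref{small}).

\medskip\noindent
{\bf Step 2.} \emph{If all bands of $B$ in one direction have at most $\beta/p$ sites, then $|\Delta(B)|\le C_2p^2\,\sharp B$, with $C_2=5C_1+1$.}

Suppose that the direction is horizontal. If there is only one horizontal band, Step 1 applies to the vertical bands. Otherwise select the second, the fourth, and so on. Each $U_i$ is then a single band, except that $U_t$ may be empty, and $Q(U_i)\ge1-\beta>0$.

Let $I$ be an interval of length $j$. The set $S_I$ has at most $2j+1$ horizontal bands, so $p^2\,\sharp S_I\le(2j+1)p$, and its vertical bands have at most $(2j+1)m^2$ sites. Step 1 therefore applies to all subsets of $S_I$ when
\begin{equation}\label{range}
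(2j+1)m^2\le p^{-1/2}.
\end{equation}
Put $g_i=\Gamma(U_{i-1}\cup R_i\cup U_i)-\Gamma(U_{i-1}\cup U_i)$. By (\ref{inc}), $g_i\le\beta+O(p)$. A clique in $B$ that meets $R_i$ is contained in $U_{i-1}\cup R_i\cup U_i$. Hence (\ref{cond}) and Step 1 give, under (\ref{range}),
\begin{equation}\label{near}
\log P^*\Big(\bigcap_{i\in J}G_i\Big)=-\sum_{i\in J}g_i+O(jp),\qquad J\subset I.
\end{equation}

Take $c_i=P^*(G_i)$. The case $j=1$ gives $c_i\ge e^{-\beta}-O(p)$. Since $\beta<\log2$, for small $p$ we have $c_i\ge c_*$, where $c_*=(e^{-\beta}+1/2)/2>1/2$. Consequently
$$
|\xi_i|\le1,\qquad E^*|\xi_i|=2(1-c_i)\le\rho:=2(1-c_*)<1.
$$
Keeping only alternate factors, we obtain $|E^*\prod_{i\in I}\xi_i|\le\rho^{j/2}$ for intervals of every length $j$. On the other hand,
$$
E^*\prod_{i\in I}\xi_i=\sum_{J\subset I}(-1)^{j-\sharp J}\,\frac{P^*(\bigcap_{i\in J}G_i)}{\prod_{i\in J}c_i}.
$$
For fixed $j$, (\ref{near}) shows that each ratio tends to $1$ as $p\to0$, uniformly in the field, in $B$ and in $I$. The signs add up to zero. We may therefore choose bounds $\omega_j\le\rho^{j/2}$, depending only on $j,p,m,\beta$, that tend to $0$ as $p\to0$ for each $j$.

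Fix $\gamma\in(0,1]$ with $e^{2\gamma}\rho^{1/2}<1$, and put $\sigma=e^{-\gamma}$. By dominated convergence, (\ref{KP}) holds for small $p$. Take $K=\lceil2\gamma^{-1}\log(1/p)\rceil$. For small $p$, (\ref{range}) holds for all $j\le2K$, so Lemma \ref{glue} applies with $C'=C_1$.

\medskip\noindent
{\bf Step 3.} \emph{Let $\varepsilon=1/(32e^4)$ and $\delta=\varepsilon/(4(m^2\vee C_2))$. If $p^2\,\sharp B\le\delta$, then $|\Delta(B)|\le(5C_2+1)p^2\,\sharp B$.}

Call a horizontal band of $B$ \emph{light} if it has at most $\varepsilon/p$ sites. At most $\delta/(\varepsilon p)\le1/(4m^2p)$ bands are not light. So any union of horizontal bands of $B$, at most $1/(4m^2p)$ of which are light, has vertical bands of size at most $1/(2p)$. Step 2, with $1/2$ in place of $\beta$, applies to every such union.

If no band is light we are done. Otherwise select all the light bands. Then $Q(U_i)>0$, and (\ref{cond}), (\ref{inc}) and Step 2 give
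$$
P^*(G_i^c)\le-\log P^*(G_i)\le\varepsilon+O(p)+2C_2\delta\le2\varepsilon.
$$
Take $c_i=1$, $\omega_j=(2\varepsilon)^{j/2}$, $\gamma=1$ and $\sigma=e^{-1}$. The sum in (\ref{KP}) is $\sum_jj4^{-j}=4/9$. With $K=\lceil2\log(1/p)\rceil$ we have $2K\le1/(4m^2p)$, so Lemma \ref{glue} applies with $C'=C_2$.

\medskip\noindent
{\bf Step 4.} If $w_m(A)p\le\beta$ or $fp^2\le\delta$, then Step 2 or Step 3 applies to $B=A$. Together with (\ref{GL}), this proves (\ref{lower}).

To prove (\ref{upper}), let $L=\lfloor1/(2m^2p)\rfloor$ and number the horizontal bands of $A$. Some residue class of bands modulo $L$ contains at most $f/L=O(fp)$ sites. Removing it leaves a set $A'$ made of independent strips, and no clique meets two strips. The vertical bands of each strip have at most $m^2L\le1/(2p)$ sites. By Step 2, with $1/2$ in place of $\beta$, and by (\ref{inc}),
$$
\log Q(A)\le\log Q(A')\le-\Gamma(A')+C_2fp^2\le-\Gamma(A)+O(fp^2).
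$$
Now (\ref{GL}) completes the proof. \hfill$\square$

\section*{Appendix B: Proofs for Section 3}
\setcounter{section}{2}\setcounter{equation}{0}

\subsection*{Proof of Lemma \ref{block}}

It suffices to treat $\eta=0$. The general case follows by mixing that law with the law of independent variables.

Take independent variables $Y'(x)$ and $Y''(x)$, $x\in B$, with distributions $H^{b/(a+b)}$ and $H^{a/(a+b)}$, and put $Y=Y'\vee Y''$. For a row $R$,
$$
P\Big(\bigvee_{x\in R}Y'(x)\le u\Big)=H^{ab/(a+b)}(u)\le\frac12.
$$
So we can define a sign $s_R$, uniform on $\{-1,1\}$, that equals $1$ on this event. We take it to be a function of $(Y'(x))_{x\in R}$ and of its own independent uniform variable. Define a sign for each column in the same way, using $Y''$. Let $\chi$ be the product of all $a+b$ signs.

For any row or column $L$, the sign $s_L$ is independent of the family formed by all other signs and by $(Y(x))_{x\notin L}$. Therefore $\chi$ is uniform on $\{-1,1\}$ and independent of $(Y(x))_{x\notin L}$. On the event $\{\bigvee_{x\in B}Y(x)\le u\}$ we have $\chi=1$. Thus the law of $Y$ conditioned on $\chi=-1$ satisfies (i) and (ii). \hfill$\square$

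\subsection*{Proof of Proposition \ref{sharp}}

We build the field in layers. For $0\le v<v'<+\infty$, let $F_{v,v'}$ be the distribution on $[0,v']$ given by
$$
F_{v,v'}(y)=\exp\Big(-\Big(\frac1{y\vee v}-\frac1{v'}\Big)_+\Big),\qquad y>0.
$$
If the intervals $(v,v']$ partition $(0,+\infty)$, then the product of the corresponding $F_{v,v'}$ is the unit Fr\'echet distribution $F$. Also, the pointwise maximum of independent fields is coordinatewise $1$-dependent, or pairwise independent, whenever each of the fields is.

Let $a_n=(n+2)!$, $b_n=na_n$ and $A_n=\{1,\dots,a_n\}\times\{1,\dots,b_n\}$. Define $u_0=0$ and
$$
\frac1{u_n}=\log2\sum_{j\ge n}\Big(\frac1{a_j}+\frac1{b_j}\Big),\qquad n\ge1.
$$
Then $w_1(A_n)=a_n$ and $a_n\Fb(u_n)\to\log2$. The distribution $H_n=F_{u_n,u_{n+1}}$ satisfies $H_n(u_n)=2^{-1/a_n-1/b_n}$ for $n\ge1$.

Take independent fields $Z_0,Z_1,\dots$ as follows. The variables of $Z_0$ are independent with distribution $H_0$. For $n\ge1$, the field $Z_n$ is given on $A_n$ by Lemma \ref{block}, with $H_n$, $u_n$ and $\eta_n$. Outside $A_n$ it consists of further independent variables with distribution $H_n$.

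Removing a line that meets $A_n$ leaves independent variables, and any other line has $A_n$ on one side. Hence $Z_n$ is coordinatewise $1$-dependent. Its variables are pairwise independent, since two sites miss some row of $A_n$. The field $Z=\bigvee_{n\ge0}Z_n$ inherits both properties and has margins $F$.

The layers $Z_j$ with $j<n$ never exceed $u_n$. For $j>n$, the set $A_n$ misses a row of $A_j$, so the variables of $Z_j$ on $A_n$ are independent. It follows that
$$
P(M(A_n)\le u_n)=\eta_n\prod_{j\ge n}H_j^{f(n)}(u_n)=\eta_nF^{f(n)}(u_n).
$$
Since $\sharp V(x)\le4$, pairwise independence gives
$$
f(n)\Fb(u)\big(1-4\Fb(u)\big)\le\Lambda(A_n,u)\le f(n)\Fb(u)
$$
at every level $u$. This yields $\Lambda(A_n,u_n)\sim f(n)\Fb(u_n)$ and, by Corollary \ref{cor}, $\theta_A=1$. For squares, take $b_n=a_n$. \hfill$\square$

\section*{Appendix C: Proofs for Section 4}
\setcounter{section}{3}\setcounter{equation}{0}

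\subsection*{Proof of Lemma \ref{net}}

We use Theorem 1 of \cite{HL}: there is a stationary process $(X_i)_{i\in\Z}$ with values in $\{1,2,3,4\}$ such that $X_i\ne X_{i+1}$ almost surely, and $(X_i)_{i<s}$ and $(X_i)_{i>s}$ are independent for every $s$. The idea of combining such colorings along families of paths comes from Corollary 20 of \cite{HL}; see \cite{Ti} for graphs of bounded degree. The greedy passage from a coloring to a net is as in \cite{HSW}.

Put $q=4^{225}$, $d=4(q+1)$ and $N_0=\Z^2$. Let $r=2^j$ with $j\ge1$, and suppose that $N=N_{j-1}$ has been constructed. Join two points of $N$ when their distance is less than $r$. The sites at distance less than $r$ from a given point are covered by $16$ squares with $r/2$ sites per side, and each square holds at most one point of $N$. So all degrees are at most $15$.

Orient the edges in increasing lexicographic order. Give the edge from $x$ to $y$ the label $(a,b)$ if $y$ is the $a$-th out-neighbor of $x$ and $x$ is the $b$-th in-neighbor of $y$, in that order. For each of the $225$ labels, the edges with this label split $N$ into disjoint directed paths, which may be infinite or reduced to one vertex.

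Given $N$, color all these paths independently, each by a copy of $(X_i)$ on an interval of the same type. By stationarity, the law does not depend on how the paths are indexed. Each point of $N$ receives a vector of $225$ colors, and adjacent points receive different vectors. Let $W(x)$ be this vector for $x\in N$, and put $W(x)=0$ otherwise. The field $W$ is stationary.

A set $U\subset\Z^2$ cuts the paths into maximal runs of consecutive vertices in $U$. Given $N$, the runs are colored independently, each like an interval of $(X_i)$. The runs are determined by the points of $N$ within distance $r$ of $U$, and no edge joins two sets at distance at least $r$. Since $N$ is $(dr/2)$-dependent, $W$ is therefore $(dr/2+2r)$-dependent.

Now go through the $q$ vectors in a fixed order. At each stage keep those points with the current vector that are not adjacent to a point already kept. Let $N_j$ be the set of kept points. Whether $x\in N_j$ is determined by $W$ within distance $qr$ of $x$. So $N_j$ is stationary, with range of dependence at most $dr/2+2r+2qr=dr$. Its points are at distance at least $r$ from each other, and every point of $N$ is at distance less than $r$ from $N_j$. Every site is at distance less than $r$ from $N$, hence less than $2r$ from $N_j$. \hfill$\square$

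\subsection*{Proof of Proposition \ref{stat}}

Put $\nu=(2d+1)^2$, $\kappa=1/(9\nu)$, $n_0=2d+5$ and $v_j=d2^j/(2\nu)$ for $j\ge0$. We construct independent stationary fields $Z_j$ with margins $F_{v_j,v_{j+1}}$, in the notation of Appendix B.

Fix $j$, write $r=2^j$, and let $H=F_{v_j,v_{j+1}}^{1/\nu}$. Then
$$
H(v_j)=e^{-1/(dr)}\le2^{-2/(2dr+1)}.
$$
So Lemma \ref{block} applies, with $u=v_j$ and $\eta=0$, to the squares $B_x=x+\{-dr,\dots,dr\}^2$. Given $N_j$, place independent copies $Y_x$ of the resulting field on the squares $B_x$, $x\in N_j$.

A site $y$ belongs to at most $\nu$ of these squares. Indeed, their centers lie in $B_y$, which is covered by $\nu$ squares with $r$ sites per side. If $y$ belongs to $k$ of them, let $Z_j(y)$ be the maximum of the $k$ values $Y_x(y)$ and of $\nu-k$ further independent variables with distribution $H$. The field $Z_j$ is stationary and has margins $H^\nu=F_{v_j,v_{j+1}}$. Almost surely it exceeds $v_j$ somewhere in each $B_x$, $x\in N_j$.

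Call $x\in N_j$ \emph{visible} from a set $U$ if every row and every column of $B_x$ meets $U$. If $x$ is not visible, then by Lemma \ref{block}(i) the values of $Y_x$ on $U\cap B_x$ are independent with distribution $H$. They are then indistinguishable from the additional variables. Hence, \emph{given $N_j$, the law of $Z_j$ on $U$ is the one obtained by running the construction with the visible points only.} This has two consequences.

First, let $U$ be the complement of the column $\{y_1=0\}$. The visible points are those with $x_1<-dr$ or $x_1>dr$, and the square of each lies entirely on one side. Given $N_j$, the restrictions of $Z_j$ to the two sides are thus independent. Their conditional laws are functions of $N_j\cap\{x_1<-dr\}$ and of $N_j\cap\{x_1>dr\}$, respectively. These two random sets are independent by Lemma \ref{net}, so the two restrictions are independent. The same argument applies to rows, and $Z_j$ is coordinatewise $1$-dependent.

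Second, if $U$ meets at most $2dr$ rows or at most $2dr$ columns, then no point is visible. In that case the variables $Z_j(y)$, $y\in U$, are independent. In particular, $Z_j$ is pairwise independent.

Let $Z_{-1}$ be a further field of independent variables with distribution $F_{0,v_0}$, and put $Z=\bigvee_{j\ge-1}Z_j$. Then $Z$ is stationary and coordinatewise $1$-dependent, with pairwise independent unit Fr\'echet variables. Each $Z_j$, $j\ge0$, is $3d2^j$-dependent. So the maximum of the layers up to $J$ is finitely dependent, and it agrees with $Z$ on any given finite set with probability tending to $1$ as $J\to+\infty$. Hence $Z$ is mixing.

To prove (i), note that a layer $j\ge0$ can affect $Z\vee u$ only if $v_{j+1}=d2^j/\nu>u$. For $u\ge5\kappa n$ this implies $2d2^j>10n/9>n$. By the second consequence, every such layer has independent variables on $B$, and so does $Z_{-1}$.

To prove (ii), let $n\ge n_0$ and take the largest $j$ with $(2d+5)2^j\le n$. A square of side $n$ contains all sites within distance $(d+2)2^j$ of some site. By Lemma \ref{net} it therefore contains a square $B_x$ with $x\in N_j$, and so a value greater than $v_j$. Finally, since $2^j>n/(4d+10)$ and $d\ge20$,
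$$
v_j>\frac{dn}{\nu(8d+20)}\ge\frac n{9\nu}=\kappa n.
$$
This completes the proof. \hfill$\square$

\end{document}
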